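\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\Att}{\mathcal{A}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\db}{\mathit{db}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Freq}{\mathsf{Freq}}
\newcommand{\Concepts}{\mathsf{Concepts}}
\newcommand{\cmp}{\mathrel{\theta}}
\newcommand{\sseq}{\subseteq}

\title{Projecting constraints on concepts, one row at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gene expression matrices have many genes and few experiments, so it pays to search for their formal concepts among the sets of experiments. Jeudy and Rioult showed that any constraint on concepts can be projected onto these sets without changing the solutions, and they computed the projections of the usual constraints. We give a shorter, self-contained proof of their results. It replaces the calculus of Galois operators by one elementary fact: a row of the transposed matrix contains a set exactly when it contains the closure of that set.

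\medskip
\noindent\textbf{Keywords:} data mining, formal concepts, closed sets, constraints, transposition.
\end{abstract}

\section{Motivations}

A biologist who wants to know which genes act together can record, for each experiment, the genes that are over-expressed. This gives a Boolean matrix such as the one on the left of Table~\ref{tab:data}. A maximal rectangle of ones is called a formal concept. It names a group of genes along with the experiments in which they are all active.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
      & $a_1$ & $a_2$ & $a_3$ & $a_4$\\\hline
$o_1$ & 1 & 0 & 1 & 1\\
$o_2$ & 1 & 1 & 0 & 1\\
$o_3$ & 0 & 1 & 0 & 1
\end{tabular}
\qquad\qquad
\begin{tabular}{c|l}
$a$ & row $T_a$\\\hline
$a_1$ & $o_1o_2$\\
$a_2$ & $o_2o_3$\\
$a_3$ & $o_1$\\
$a_4$ & $o_1o_2o_3$
\end{tabular}
\caption{The running example (genes $a_i$, experiments $o_j$) and the rows of its transpose. We abbreviate $\{o_1,o_2\}$ to $o_1o_2$.}
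\label{tab:data}
\end{table}

Real data contain too many concepts to read, and the user selects some of them with a constraint, for instance by requiring one gene and forbidding another. The search is cheaper in the transposed matrix, where the candidates are sets of experiments. The constraint must then be translated into a condition on those sets.

\subsection{Our contribution}

Transposition is the basis of \textsf{CARPENTER}~\cite{pan} and of the method of Rioult et al.~\cite{rbcb}. The translation of general constraints is due to Jeudy and Rioult, for itemsets in~\cite{jr-kdid} and for concepts in~\cite{jr}. By their \emph{projection theorem} we mean Propositions~1--5 and Table~4 of~\cite{jr}. It has two parts:
\begin{enumerate}
\item \emph{General rules} (Propositions~1--3). Projection preserves the solutions, commutes with the Boolean connectives, and exchanges monotone and anti-monotone constraints.
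\item \emph{Explicit rules} (Propositions~4--5 and the table). The usual constraints have projections that can be tested without building the set of genes.
\end{enumerate}
We prove both parts from the definitions and keep the numbering of the propositions.

The only earlier proofs that we know are those of~\cite{jr,jr-kdid}. They begin with a list of laws for the Galois operators $f$ and $g$, recalled without proof. The superset and subset rules then take four separate implications. These use that $f$ and $g$ are decreasing, that $fgf=f$, and that an itemset lies in its closure. We use instead a single equivalence about a single row. Its conjunction over a set of rows is the superset rule, and the conjunction of its negations is the general subset rule. The subset rule for a closed itemset, proved separately in both papers, turns out to be an instance of the superset rule.

The ingredients are classical. The description of a closure as an intersection of rows is used by Pasquier et al.~\cite{pasquier} and by Mielik\"ainen~\cite{miel}. Writing one equivalence per row or column is the idea behind the reified constraints of De Raedt, Guns and Nijssen~\cite{dgn}. The first equivalence of Proposition~\ref{prop:super} is the standard adjunction of formal concept analysis~\cite{gw,ignatov}. One could also shorten~\cite{jr} by combining this adjunction with the textbook derivation of $fgf=f$, which uses that $f$ is decreasing and that both closures are extensive. Working with one row gives the adjunction and this identity together.

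The gain is modest, since the original proofs are already short, and it lies in the explicit rules. Propositions~1--3 were close to immediate in~\cite{jr}. Our arguments for them are essentially those of Jeudy and Rioult, made independent of any quoted law.

Section~\ref{sec:def} fixes the notation and proves the equivalence. Section~\ref{sec:proj} proves the theorem, Section~\ref{sec:use} deduces the two mining strategies of~\cite{jr}, and Section~\ref{sec:concl} concludes.

\section{Definitions}
\label{sec:def}

Let $\Att$ be a finite set of \textbf{attributes} and $\Obj$ a finite set of \textbf{objects}. Fix an arbitrary \textbf{database} $\db\sseq\Att\times\Obj$. The letters $A,E$ denote subsets of $\Att$, called \textbf{itemsets}, and $O,P$ denote subsets of $\Obj$. We put $\overline E=\Att\setminus E$. The \textbf{row} of the attribute $a$ in the transposed matrix is
\[
T_a=\{o\in\Obj\mid (a,o)\in\db\}.
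\]
Rows are indexed by attributes, so equal rows are counted separately.

\subsection{Galois connection}

In terms of rows, the usual intension and extension operators are
\[
f(O)=\{a\in\Att\mid O\sseq T_a\},
\qquad
g(A)=\bigcap_{a\in A}T_a ,
\]
where the empty intersection is $\Obj$. In particular $T_a$ is the set written $g(a)$ in~\cite{jr}. The \textbf{closures} are $\cl(O)=g(f(O))$ and $\cl(A)=f(g(A))$. A set is \textbf{closed} if it equals its closure. The set of \textbf{concepts} is
\[
\Concepts(\db)=\{(A,O)\mid A=f(O)\text{ and }O=g(A)\}.
\]
The following is our only tool.

\begin{property}
For every attribute $a$ and every object set $O$,
\begin{equation}
a\in f(O)\iff O\sseq T_a\iff \cl(O)\sseq T_a. \tag{$*$}\label{eq:row}
\end{equation}
\end{property}

\begin{proof}
The first equivalence defines $f$. For the second, $\cl(O)$ is the intersection of the rows containing $O$, so it contains $O$ and lies in each of these rows.
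\end{proof}

Closed sets are also described in~\cite{jr} as the greatest sets having a given image under $f$ or $g$. This is the same notion. Indeed $f(\cl(O))=f(O)$ by~\eqref{eq:row}, and $f(P)=f(O)$ implies $P\sseq\cl(P)=\cl(O)$. For itemsets, transpose the database.

\begin{example}
Intersecting rows of Table~\ref{tab:data} gives the six closed object sets $\emptyset$, $o_1$, $o_2$, $o_1o_2$, $o_2o_3$ and $o_1o_2o_3$. The set $o_3$ lies in the rows of $a_2$ and $a_4$ and in no other. The same holds for its closure $o_2o_3$.
\end{example}

\subsection{Constraints}

A \textbf{constraint on concepts} is any Boolean function $\CC(A,O,\db)$. We omit the fixed argument $\db$, as well as any argument that is not used. A constraint on one set is \textbf{monotone} if it passes from a set to its supersets, and \textbf{anti-monotone} if it passes from a set to its subsets.

The \textbf{superset} and \textbf{subset} constraints are $\CC_{\supseteq E}(A)=(E\sseq A)$ and $\CC_{\sseq E}(A)=(A\sseq E)$. The other classical constraints compare a number with a threshold $\alpha$, using a relation $\theta\in\{<,\le,>,\ge\}$. The number may be the size $|A|$ or the frequency $\Freq(A)=|g(A)|$. If each attribute has a real value $v(a)$, it may also be the sum, average, minimum or maximum of $v$ on $A$. We set $\mathrm{MIN}(\emptyset)=+\infty$ and $\mathrm{MAX}(\emptyset)=-\infty$, and count a comparison involving $0/0$ as false.

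On the transposed side, the frequency and the weighted frequency are
\[
\Freq(O)=\sum_{a\,:\,O\sseq T_a}1,
\qquad
\Freq_v(O)=\sum_{a\,:\,O\sseq T_a}v(a).
\]

\subsection{Problem definition}

The task is to list the concepts that satisfy $\CC$ by a search that examines only object sets.

\section{Projections of constraints}
\label{sec:proj}

We treat arbitrary constraints first and the classical ones afterwards.

\subsection{Definitions and properties}

\begin{definition}[Projected constraint~\cite{jr}]
The projection of $\CC$ is the constraint $p(\CC)(O)=\CC(f(O),O)$.
\end{definition}

\begin{proposition}\label{prop:main}
For every constraint $\CC$ on concepts,
\begin{multline*}
\{(A,O)\in\Concepts(\db)\mid\CC(A,O)\}\\
=\{(f(O),O)\mid O\text{ is closed and }p(\CC)(O)\}.
\end{multline*}
\end{proposition}

\begin{proof}
Every pair on either side has $A=f(O)$. For such a pair, $O=g(A)$ reads $O=\cl(O)$, and $\CC(A,O)$ reads $p(\CC)(O)$.
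\end{proof}

\begin{proposition}\label{prop:bool}
For all constraints $\CC$ and $\CC'$ on concepts,
\begin{gather*}
p(\CC\wedge\CC')=p(\CC)\wedge p(\CC'),\qquad
p(\CC\vee\CC')=p(\CC)\vee p(\CC'),\\
p(\neg\CC)=\neg p(\CC).
\end{gather*}
\end{proposition}

\begin{proof}
The connectives act pointwise, and both sides of each identity evaluate the constraints at the same point $(f(O),O)$.
\end{proof}

\begin{proposition}\label{prop:mono}
Projection sends anti-monotone constraints on itemsets to monotone constraints, and monotone ones to anti-monotone constraints.
\end{proposition}

\begin{proof}
Let $O\sseq P$. A row containing $P$ contains $O$, so $f(P)\sseq f(O)$. Hence $\CC(f(O))\Rightarrow\CC(f(P))$ if $\CC$ is anti-monotone, and $\CC(f(P))\Rightarrow\CC(f(O))$ if $\CC$ is monotone.
\end{proof}

\subsection{Projection of classical constraints}

In the next two propositions $O$ is any object set, closed or not.

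\begin{proposition}\label{prop:super}
For every itemset $E$, the projection of $\CC_{\supseteq E}$ is given by
\[
E\sseq f(O)\iff O\sseq g(E)\iff\cl(O)\sseq g(E).
\]
\end{proposition}

\begin{proof}
Take the conjunction of each member of~\eqref{eq:row} over $a\in E$.
\end{proof}

\begin{proposition}\label{prop:sub}
For every itemset $E$, the projection of $\CC_{\sseq E}$ is given by
\[
f(O)\sseq E
\iff\bigwedge_{a\in\overline E}O\not\sseq T_a
\iff\bigwedge_{a\in\overline E}\cl(O)\not\sseq T_a .
\]
If $E$ is closed, then also $f(O)\sseq E\iff g(E)\sseq\cl(O)$.
\end{proposition}

\begin{proof}
For the display, negate each member of~\eqref{eq:row} and take the conjunction over $a\in\overline E$. Next, Proposition~\ref{prop:super} for the itemset $f(O)$ and the object set $g(E)$ reads
\[
f(O)\sseq f(g(E))\iff g(E)\sseq g(f(O)),
\]
which is the last claim when $f(g(E))=E$.
\end{proof}

\begin{table}[tb]
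\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rlll}
 & $\CC(A)$ & $p(\CC)(O)$ for any $O$ & Short form for closed $O$\\\hline
1 & $\Freq(A)\cmp\alpha$ & $|\cl(O)|\cmp\alpha$ & $|O|\cmp\alpha$\\
2 & $|A|\cmp\alpha$ & $\Freq(O)\cmp\alpha$ & \\
3 & $\mathrm{SUM}(A)\cmp\alpha$ & $\Freq_v(O)\cmp\alpha$ & \\
4 & $\mathrm{AVG}(A)\cmp\alpha$ & $\Freq_v(O)/\Freq(O)\cmp\alpha$ & \\\hline
5 & $E\sseq A$ & $O\sseq g(E)$ & \\
6 & $A\sseq E$ & $\bigwedge_{a\in\overline E}O\not\sseq T_a$ & $g(E)\sseq O$ if $E$ is closed\\
7 & $A\cap E=\emptyset$ & $\bigwedge_{a\in E}O\not\sseq T_a$ & $g(\overline E)\sseq O$ if $\overline E$ is closed\\
8 & $\mathrm{MIN}(A)>\alpha$ & line 6 with $E=S_\alpha$ & as in line 6\\
9 & $\mathrm{MAX}(A)\le\alpha$ & line 7 with $E=S_\alpha$ & as in line 7\\\hline
10 & $E\not\sseq A$ & $O\not\sseq g(E)$ & \\
11 & $A\not\sseq E$ & $\bigvee_{a\in\overline E}O\sseq T_a$ & $g(E)\not\sseq O$ if $E$ is closed\\
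12 & $A\cap E\ne\emptyset$ & $\bigvee_{a\in E}O\sseq T_a$ & $g(\overline E)\not\sseq O$ if $\overline E$ is closed\\
13 & $\mathrm{MIN}(A)\le\alpha$ & line 11 with $E=S_\alpha$ & as in line 11\\
14 & $\mathrm{MAX}(A)>\alpha$ & line 12 with $E=S_\alpha$ & as in line 12\\\hline
\end{tabular}
\caption{The fourteen projections of~\cite[Table~4]{jr}, where $S_\alpha=\{a\in\Att\mid v(a)>\alpha\}$.}
\label{tab:proj}
\end{table}

It remains to check Table~\ref{tab:proj}. Put $A=f(O)$. Line~1 holds because $g(A)=\cl(O)$. Summing $1$ and $v(a)$ over $A=\{a\mid O\sseq T_a\}$ gives lines~2 and~3, and the quotient gives line~4. Lines~5 and~6 are Propositions~\ref{prop:super} and~\ref{prop:sub}, and line~7 is line~6 for $\overline E$. The constraints of lines~8 and~9 say that $A\sseq S_\alpha$ and that $A\cap S_\alpha=\emptyset$. Lines~10--14 are the negations of lines~5--9. This completes the proof of the projection theorem.

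\begin{example}
Both closedness hypotheses in line~6 matter. In Table~\ref{tab:data}, the itemset $E=a_1a_2a_4$ is closed and $g(E)=o_2$. The non-closed set $O=o_3$ satisfies $f(O)=a_2a_4\sseq E$ but does not contain $g(E)$. For the non-closed itemset $E=a_1$, the closed set $O=o_1o_2$ contains $g(E)$, but $f(O)=a_1a_4\not\sseq E$.
\end{example}

\section{Using the projection of constraints}
\label{sec:use}

Jeudy and Rioult propose two strategies, and the correctness of each now follows. The first has three steps:
\begin{enumerate}
\item in the formula for $\CC$, replace each elementary constraint by its projection (Proposition~\ref{prop:bool} and Table~\ref{tab:proj});
\item list the closed sets $O$ of the transposed database that satisfy the new formula;
\item output the pairs $(f(O),O)$.
\end{enumerate}
By Proposition~\ref{prop:main}, the output is exactly the required set of concepts.

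\begin{example}
Take $\CC(A,O)=(a_1\in A)\wedge(a_3\notin A)\wedge(|A|\,|O|\ge4)$ in Table~\ref{tab:data}. Then
\[
p(\CC)(O)=(O\sseq o_1o_2)\wedge(O\not\sseq o_1)\wedge(\Freq(O)\,|O|\ge4).
\]
The closed sets that pass the first two tests are $o_2$ and $o_1o_2$, with areas $3$ and $4$. The only solution is $(a_1a_4,\,o_1o_2)$.
\end{example}

The second strategy uses \textsf{D-Miner}~\cite{brb}, which accepts the conjunction of a monotone constraint on $A$ and a monotone constraint on $O$. Consider
\[
\CC(A,O)=M(A)\wedge N(A)\wedge M'(O)\wedge N'(O),
\]
with $M,M'$ monotone and $N,N'$ anti-monotone. On a concept we have $A=f(O)$ and $O=g(A)$, so $\CC$ agrees there with
\[
\bigl[M(A)\wedge N'(g(A))\bigr]\wedge\bigl[M'(O)\wedge N(f(O))\bigr].
\]
Both brackets are monotone, by Proposition~\ref{prop:mono} applied to $\db$ and to its transpose. The constraint thus has the form that the algorithm requires.

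\section{Conclusion}
\label{sec:concl}

The projection theorem of Jeudy and Rioult follows from the definitions and from the equivalence~\eqref{eq:row}. To project a constraint, one replaces each test ``$a$ belongs to $A$'' by ``the row of $a$ contains $O$'', a test that gives the same answer for $O$ and for its closure. The explicit rules are then obtained by conjunction, negation and summation over rows.

\end{document}
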